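# Shape derivatives of wall stress objectives for the incompressible Navier–Stokes equations: Lipschitz walls and no compatibility condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider objectives that contain a nonlinear function of the wall shear, the pressure and the normal in steady incompressible Navier–Stokes flow in two or three dimensions. The body force is smooth, the linearized state equation is uniquely solvable, and the deformations and the surface integrand stay away from inflow and outflow. On a wall that is only Lipschitz, we prove that the wall stress, as an element of $L^2$, depends smoothly on Lipschitz deformations. Objectives with $C^1$ integrands obeying quadratic growth bounds are therefore Fréchet differentiable, and their derivative is a uniform limit of explicit boundary integrals. On smooth walls we obtain a pointwise Hadamard form for smooth integrands containing derivatives of any order. Neither result needs the compatibility condition of Schmidt and Schulz (2010).

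**Keywords:** shape derivative, Navier–Stokes, adjoint calculus, wall stress, Lipschitz domain.

## 1. Introduction

Many design goals in fluid dynamics, such as a prescribed surface pressure or a uniform wall shear, are nonlinear functions of the stress on a body. The body often has corners, the trailing edge of an airfoil being the standard example.

Schmidt and Schulz (2010, Theorem 4) derived the Hadamard form of the shape derivative for a general volume integrand and a surface integrand $g$ depending on the shear $b=\partial_nu$, the pressure $p$ and the normal $n$. Their calculation is formal and uses the curvature of the wall and second derivatives of the flow on it. It also requires

$$\gamma:=\langle g_b,n\rangle+\mu g_p=0, \tag{1}$$

where $\mu$ is the viscosity and subscripts denote partial derivatives. Drag and lift satisfy (1), but pressure matching does not. They also remark that higher derivatives in the objective would restrict $g$ further.

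The rigorous results for rough walls known to us are set in energy spaces. Bello et al. (1997) differentiate the drag under Lipschitz deformations of a Lipschitz domain, Cohen, Schwab and Zech (2018) prove holomorphic dependence of the flow, and Fischer et al. (2017) treat unsteady flow. For steady flow, the energy norm controls the wall stress only in $H^{-1/2}$, where nonlinear functions of it are undefined. Boisgérault and Zolésio (2000) treat forces and moments as surface integrals, using $C^2$ walls and higher regularity. Garcke et al. (2016) admit general surface integrands in a phase field model, which they relate to the sharp problem by formal asymptotics.

We remove condition (1) and lower the regularity of the wall to Lipschitz. Throughout, the linearized state equation is assumed to be uniquely solvable, and the deformation and $g$ are supported away from inflow and outflow.

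- Theorem 3 shows that the wall stress is a $C^\infty$ function of a Lipschitz deformation, with values in $L^2$.
- Theorem 4 gives the shape derivative on a Lipschitz wall, for $C^1$ integrands of quadratic growth, as a limit of boundary integrals.
- Theorem 5 gives a pointwise gradient on smooth walls, for smooth integrands of any order.

We know of no earlier result on Navier–Stokes flow that covers nonlinear functions of the stress on Lipschitz walls.

Several ideas are borrowed. The $L^2$ theory of the Stokes system is due to Fabes, Kenig and Verchota (1988) and, for general topology, to Mitrea and Wright (2012). That singular integral bounds yield analytic dependence on a Lipschitz boundary goes back to Coifman and Meyer (1985). Boundary expressions on nonsmooth domains are derived from a tensor form of the derivative in Laurain (2020). Arian and Salas (1997) proposed, at a formal level, to handle "inadmissible" objectives by restricting the flow equations to the wall, and Lemma 7 carries this out to all orders.

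Section 2 states the problem. Section 3 provides the tools for Lipschitz walls. Section 4 contains the sensitivity analysis, the adjoint calculus and the main theorems, and Section 5 applies them to particular objectives.

## 2. The optimization problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set that lies locally above a Lipschitz graph. Its boundary $\Gamma$ has outer normal $n$ and is the disjoint union of the wall $\Gamma_0$, the outflow $\Gamma_-$ and the inflow $\Gamma_+$. The first two parts are nonempty and relatively open. The objective is

$$J=\int_\Omega f(x,u,Du,p)\,dx+\int_{\Gamma_0}g(x,\partial_nu,p,n)\,dS, \tag{2}$$

subject to

$$\begin{aligned}
-\mu\Delta u+\rho\,Du\,u+\nabla p&=\rho G,\qquad \operatorname{div}u=0&&\text{in }\Omega,\\
u&=u_+&&\text{on }\Gamma_+,\\
u&=0&&\text{on }\Gamma_0,\\
\mu\partial_nu-pn&=0&&\text{on }\Gamma_-.
\end{aligned} \tag{3}$$

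Here $\mu,\rho>0$, $G\in C^\infty(\mathbb R^d)^d$, and $u_+\in H^1(\Omega)^d$ vanishes on $\Gamma_0$. We denote the arguments $Du$ and $\partial_nu$ by $a$ and $b$. Because of the no-slip condition, $g$ needs no argument $u$.

Fix a bounded open design region $B$ with $\overline B\cap\Gamma\subset\Gamma_0$, for instance a neighborhood of an obstacle. We assume that $f,g$ are $C^1$, that $g=0$ for $x\notin B$, and that

$$\begin{aligned}
|f|+|f_x|+|f_u|^2+|f_a|^2+|f_p|^2&\le C(1+|u|^2+|a|^2+p^2),\\
|g|+|g_x|+|g_n|+|g_b|^2+|g_p|^2&\le C(1+|b|^2+p^2)
\end{aligned} \tag{4}$$

for $x$ and $n$ in bounded sets. Section 4.3 uses different assumptions on $f$ and $g$.

Put $\mathcal W=H^1(\Omega)^d\times L^2(\Omega)$, and let $X\subset\mathcal W$ consist of the pairs whose velocity vanishes on $\Gamma_0\cup\Gamma_+$. For $U=(u,p)$, $\Lambda=(\lambda,q)$ and $W=(w,r)$, define

$$\mathcal L(U,\Lambda)=\mu Du:D\lambda+\rho\langle Du\,u-G,\lambda\rangle-p\operatorname{div}\lambda-q\operatorname{div}u,$$

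$$\mathcal A(W,\Lambda)=\int_\Omega\mu Dw:D\lambda+\rho\langle Dw\,u+Du\,w,\lambda\rangle-r\operatorname{div}\lambda-q\operatorname{div}w\,dx .$$

**Definition 1 (State, regular state).** A *state* is a pair $U\in(u_+,0)+X$ with $\int_\Omega\mathcal L(U,\Lambda)\,dx=0$ for all $\Lambda\in X$. It is *regular* if $W\mapsto\mathcal A(W,\cdot)$ is injective from $X$ to $X^*$.

This operator is a compact perturbation of the Stokes isomorphism. At a regular state it is therefore invertible, and so is its transpose. States with small $\rho\|u\|_{H^1}/\mu$ are regular, but we assume neither smallness nor uniqueness. From now on, $U$ is a regular state.

Let $F_0,F_1,F_2\in L^2(\Omega)$ be vector, matrix and scalar valued, respectively, and let $\psi$ be a smooth field vanishing on $\Gamma\setminus\Gamma_0$. The *adjoint state with data* $(F_0,F_1,F_2,\psi)$ is the unique $\Lambda\in(\psi,0)+X$ such that

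$$\mathcal A(W,\Lambda)+\int_\Omega\langle F_0,w\rangle+F_1:Dw+F_2r\,dx=0\qquad\forall W\in X. \tag{5}$$

In strong form,

$$\begin{aligned}
-\mu\Delta\lambda-\rho D\lambda\,u+\rho Du^T\lambda+\nabla q&=\operatorname{div}F_1-F_0,\qquad\operatorname{div}\lambda=F_2&&\text{in }\Omega,\\
\lambda&=\psi&&\text{on }\Gamma_0\cup\Gamma_+,\\
\mu\partial_n\lambda-qn+\rho\langle u,n\rangle\lambda&=-F_1n&&\text{on }\Gamma_-.
\end{aligned}$$

The wall stress $t$ and the field $\phi$, which will provide the adjoint boundary values, are

$$t=\mu b-pn,\qquad \phi=\frac1\mu(g_b-\gamma n). \tag{6}$$

Here $\gamma$ is defined as in (1) but need not vanish.

## 3. Shape calculus on Lipschitz walls

### 3.1. Deformations

Let $\Theta$ be the Banach space of Lipschitz fields on $\mathbb R^d$ that vanish outside $B$, normed by the Lipschitz constant. For small $\theta\in\Theta$, the map $T=\mathrm{id}+\theta$ is bi-Lipschitz and $T(B)=B$. The set $\Omega_\theta=T(\Omega)$ is again a Lipschitz domain, because on each boundary graph the horizontal part of $T$ is a small Lipschitz perturbation of the identity.

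A dot denotes the derivative at $\theta=0$ in a direction $V\in\Theta$, and we write

$$h=\langle V,n\rangle.$$

The tangential Jacobian $D_\Gamma\theta$ belongs to $L^\infty(\Gamma)$. Put $\nu_\theta=\operatorname{cof}(I+D_\Gamma\theta)n$. The surface Jacobian of $T$ is $\omega_\theta=|\nu_\theta|$, and the pulled-back normal is $n_\theta=\nu_\theta/|\nu_\theta|$. Both are smooth functions of $\theta$ with values in $L^\infty(\Gamma)$, and

$$\dot\omega=\operatorname{div}_\Gamma V,\qquad\dot n=-(D_\Gamma V)^Tn. \tag{7}$$

The next lemma follows the argument of Bello et al. (1997).

**Lemma 1 (Material derivative in the energy space).** *There is a $C^\infty$ map $\theta\mapsto U_\theta\in\mathcal W$ near $0\in\Theta$ such that $U_0=U$ and $U_\theta\circ T^{-1}$ is a state on $\Omega_\theta$. It is the only state whose pullback is close to $U$.*

*Proof.* Set

$$\mathcal F(\theta,W)[\Lambda]=\int_{\Omega_\theta}\mathcal L(W\circ T^{-1},\Lambda\circ T^{-1})\,dx.$$

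After a change of variables, this is a continuous polynomial in $W$. Its coefficients are built from $DT^{-1}$, $\det DT$ and $G\circ T$, which depend smoothly on $\theta$ in $L^\infty$. The derivative in $W$ at $(0,U)$ is $\mathcal A$, so the implicit function theorem applies to the equation $\mathcal F=0$ in $X^*$. ∎

### 3.2. Wall values

On a Lipschitz wall, $Du$ and $p$ need not be continuous or belong to $H^1$. We use the following notion of boundary value.

**Definition 2 (Wall value).** Let $\beta\in\{1,2\}$. A function $Y\in L^\beta(\Omega)$ has the *$L^\beta$ wall value* $Y_0\in L^\beta(\Gamma)$ if

$$\lim_{\varepsilon\downarrow0}\int_0^1\!\!\int_K|Y(x+\varepsilon se)-Y_0(x)|^\beta\,dS\,ds=0$$

for every compact piece $K$ of a boundary graph, where $e$ is the inward vertical direction of the graph.

Functions in $W^{1,3/2}(\Omega)$ have their trace as $L^2$ wall value. Indeed, the trace maps $W^{1,3/2}(\mathbb R^d)$ to $L^2(\Gamma)$ for $d\le3$, and translations are continuous in $W^{1,3/2}$. By dominated convergence, a nontangential limit is an $L^2$ wall value if the nontangential maximal function lies in $L^2(\Gamma)$. Finally, a continuous function of quadratic growth, applied to functions with $L^2$ wall values, has the corresponding $L^1$ wall value. This is the continuity of superposition operators from $L^2$ to $L^1$ on $K\times(0,1)$.

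Fix $\zeta_j\in C_c^\infty(\Omega)$ with $0\le\zeta_j\le1$, $|\nabla\zeta_j|\le Cj$, and $\zeta_j=1$ at distance at least $1/j$ from $\Gamma$.

**Lemma 2 (Divergence theorem for wall values).** *If a vector field $Y$ has the $L^1$ wall value $Y_0$, then*

$$-\int_\Omega\langle Y,\nabla\zeta_j\rangle\,dx\to\int_\Gamma\langle Y_0,n\rangle\,dS.$$

*If also $\operatorname{div}Y\in L^1(\Omega)$, the limit equals $\int_\Omega\operatorname{div}Y\,dx$.*

*Proof.* For fields that are smooth on $\mathbb R^d$, this is the classical divergence theorem. In general, Definition 2 and a finite cover of $\Gamma$ give

$$\limsup_j\int_\Omega|Y||\nabla\zeta_j|\,dx\le C\|Y_0\|_{L^1(\Gamma)}. \tag{8}$$

Apply (8) to $Y-\tilde Y$, where $\tilde Y$ is smooth and close to $Y_0$ in $L^1(\Gamma)$. This proves the first assertion. The second follows from $-\int\langle Y,\nabla\zeta_j\rangle=\int\zeta_j\operatorname{div}Y$. ∎

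### 3.3. Layer potentials

Let $\Phi(z)=(2\pi)^{-1}\log|z|$ for $d=2$ and $\Phi(z)=-(4\pi|z|)^{-1}$ for $d=3$. The Stokes fundamental matrix is

$$E(z)=\frac1{2\mu}\big(z\nabla\Phi(z)^T-\Phi(z)I\big).$$

It satisfies $-\mu\Delta E+D^2\Phi=\delta_0I$ and $\operatorname{div}E=0$.

We quote two theorems. The first is due to Coifman, McIntosh and Meyer (1982) and Coifman, David and Meyer (1983), and passes from graphs to $\Gamma$ by a partition of unity. For its nontangential part, see also Mitrea and Wright (2012).

**Theorem 1 (Singular integrals).** *Let $K\in C^\infty(\mathbb R^{d+l}\setminus\{0\})$ be odd and homogeneous of degree $1-d$. The operators with kernels*

$$K\big(x-y,\xi(x)-\xi(y)\big)\,1_{\{|x-y|>\varepsilon\}}$$

*are bounded on $L^2(\Gamma)$, uniformly in $\varepsilon>0$ and in all $\xi:\Gamma\to\mathbb R^l$ with Lipschitz constant at most one. If $l=0$ and $\tau\in L^2(\Gamma)$, then $K*(\tau\,dS)$ has nontangential limits from $\Omega$ almost everywhere, and its nontangential maximal function lies in $L^2(\Gamma)$.*

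The second is contained in Fabes, Kenig and Verchota (1988) and Mitrea and Wright (2012).

**Theorem 2 (Stokes single layer).** *On the boundary of a bounded Lipschitz domain, the operator $S\tau(x)=\int_\Gamma E(x-y)\tau(y)\,dS_y$ is Fredholm of index zero from $L^2(\Gamma)^d$ to $H^1(\Gamma)^d$.*

We also use the trace inequality for Riesz potentials (Adams and Hedberg, 1996, Section 7.2), which for $d\le 3$ gives

$$\Big\|\int_\Omega|\cdot-y|^{1-d}|F(y)|\,dy\Big\|_{L^2(\Gamma)}\le C\|F\|_{L^{3/2}(\Omega)}. \tag{9}$$

The exponent $3/2$ is exactly what the convection term provides for $u\in H^1$ in three dimensions.

**Lemma 3 (Potentials under deformation).** *Let $k$ be $\Phi$ or an entry of $E$. For $x\in\Gamma$ put*

$$S^k_\theta\tau(x)=\int_\Gamma k(Tx-Ty)\tau(y)\,dS_y,\qquad P^k_\theta F(x)=\int_\Omega k(Tx-Ty)F(y)\,dy.$$

*For $\|\theta\|<1/4$, the operators $S^k_\theta:L^2(\Gamma)\to H^1(\Gamma)$ and $P^k_\theta:L^{3/2}(\Omega)\to H^1(\Gamma)$ are bounded and depend analytically on $\theta$ in operator norm.*

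*Proof.* Allow complex valued $\theta$ with $\|\theta\|<1/4$, and write $z=x-y$ and $Z=Tx-Ty$. Whenever $|Z-z|\le|z|/3$, we have $\operatorname{Re}\sum_iZ_i^2\ge\frac29|z|^2$. Replacing $|z|^2$ by $\sum_iZ_i^2$ in the explicit formula for $k$ thus defines $k(Z)$ holomorphically. Replacing it by $\sum_iZ_i^2+\varepsilon^2$, with $0<\varepsilon<1$, defines a nonsingular kernel $k_\varepsilon(Z)$. Differentiation gives

$$|\nabla k_\varepsilon(Z)|\le\frac{C}{(|z|+\varepsilon)^{d-1}},\qquad
\big|\nabla k_\varepsilon(Z)-1_{\{|z|>\varepsilon\}}\nabla k(Z)\big|\le\frac{C\varepsilon}{(|z|+\varepsilon)^d}. \tag{10}$$

The surface potential with kernel $k_\varepsilon$ is Lipschitz on $\Gamma$, with tangential gradient

$$(D_\Gamma T(x))^T\int_\Gamma\nabla k_\varepsilon(Z)\tau(y)\,dS_y.$$

The last kernel in (10) gives a uniformly bounded operator on $L^2(\Gamma)$ by Schur's test. For the truncated kernel, apply Theorem 1 with $\xi=(\operatorname{Re}\theta,\operatorname{Im}\theta)$ and

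$$K(z,\xi_1,\xi_2)=\eta\big(|\xi_1+i\xi_2|^2/|z|^2\big)\,\nabla k(z+\xi_1+i\xi_2),$$

where $\eta$ is smooth, equals one on $[0,1/16]$ and vanishes on $[1/9,\infty)$. This kernel is odd, homogeneous of degree $1-d$, and smooth away from the origin. For the gradient of the volume potential, use (9) and the first bound in (10).

The kernels $k_\varepsilon$ themselves are bounded by $C|z|^{-1}$ for $d=3$ and by $C(1+|\log|z||)$ for $d=2$. The regularized potentials are therefore bounded in $H^1(\Gamma)$, uniformly in $\varepsilon$ and $\theta$, and converge in $L^2(\Gamma)$ as $\varepsilon\to0$. Hence $S^k_\theta$ and $P^k_\theta$ are uniformly bounded between the stated spaces.

The pairings of $S^k_\theta\tau$ and $P^k_\theta F$ with a function in $L^2(\Gamma)$ are absolutely convergent integrals, and they are holomorphic in $\theta$. Since $L^2(\Gamma)$ is dense in $H^{-1}(\Gamma)$, both operator families are weakly holomorphic. A bounded weakly holomorphic family is holomorphic in norm (Hille and Phillips, 1957, Chapter III). ∎

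**Lemma 4 (Square integrable wall stress).** *Let $(v,r)\in H_0^1(\Omega)^d\times L^2(\Omega)$ satisfy*

$$-\mu\Delta v+\nabla r=F\in L^{3/2}(\Omega)^d,\qquad\operatorname{div}v=c\in H^1(\Omega).$$

*Then $Dv$ and $r$ have $L^2$ wall values, and $Dv=(Dv\,n)n^T$ on $\Gamma$. The function $\sigma=\mu Dv\,n-rn$ satisfies*

$$\int_\Gamma\langle\sigma,z\rangle\,dS=\int_\Omega\mu Dv:Dz-r\operatorname{div}z-\langle F,z\rangle\,dx\qquad\forall z\in H^1(\Omega)^d, \tag{11}$$

$$S\sigma=-E*(1_\Omega F)-\Phi*(1_\Omega\nabla c-cn\,dS)\qquad\text{on }\Gamma. \tag{12}$$

*Proof.* First define $\sigma\in H^{-1/2}(\Gamma)^d$ by (11). Extended by zero, $(v,r)$ is a compactly supported solution of the Stokes system on $\mathbb R^d$, with force $\tilde F=1_\Omega F+\sigma\,dS$ and divergence $1_\Omega c$. Consequently,

$$v=E*\tilde F+\Phi*(1_\Omega\nabla c-cn\,dS),\qquad r=\sum_i\partial_i\Phi*\tilde F_i+\mu1_\Omega c. \tag{13}$$

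Since $E$ is even and symmetric, the transpose $S^*:H^{-1}\to L^2$ extends $S$. The trace of (13) gives (12) with $S^*$ in place of $S$. By Lemma 3 at $\theta=0$, we obtain $S^*\sigma\in H^1(\Gamma)^d$.

Theorem 2 gives $\dim\ker S^*=\dim\ker S$, so these kernels coincide. For $\tau$ in this kernel, $\langle\tau,S^*\sigma\rangle=\langle\sigma,S\tau\rangle=0$. Thus $S^*\sigma$ lies in the range of $S$, and $\sigma\in L^2+\ker S^*=L^2$.

By (13) and the Calderón–Zygmund inequality, $Dv$ and $r$ are now sums of $W^{1,3/2}(\Omega)$ functions and potentials of the kind in Theorem 1. They therefore have $L^2$ wall values. Lemma 2, applied to $(\mu Dv-rI)^Tz$ with smooth $z$, identifies $\sigma$ with $\mu Dv\,n-rn$.

For smooth scalar $\eta$, Lemma 2 also gives

$$\int_\Gamma\eta\,(n_i\partial_kv-n_k\partial_iv)\,dS=\int_\Omega\partial_i\eta\,\partial_kv-\partial_k\eta\,\partial_iv\,dx.$$

The right side vanishes because $v\in H_0^1$. Hence $Dv=(Dv\,n)n^T$. ∎

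## 4. Shape derivative and adjoint calculus

### 4.1. Sensitivity of the wall stress

Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi=1$ near $\overline B$ and $\operatorname{supp}\chi\cap\Gamma\subset\Gamma_0$. For a state $(u,p)$ on $\Omega_\theta$, Lemma 4 applies on $\Omega_\theta$ to $(v,r)=(\chi u,\chi p)$, with

$$F=\chi\rho(G-Du\,u)-2\mu Du\nabla\chi-\mu u\Delta\chi+p\nabla\chi,\qquad c=\langle u,\nabla\chi\rangle\in H_0^1(\Omega_\theta). \tag{14}$$

Thus $Du$ and $p$ have $L^2$ wall values near $\overline B$. Since $\operatorname{div}u=0$, these satisfy

$$Du=bn^T,\qquad\langle b,n\rangle=0,\qquad p=-\langle t,n\rangle,\qquad\mu b=t+pn. \tag{15}$$

The objective (2) is therefore well defined along the branch of Lemma 1. We denote its value by $J(\theta)$ and the wall stress on $\partial\Omega_\theta$ by $t_\theta$.

**Theorem 3 (Smooth dependence of the wall stress).** *Let $\Omega$ be Lipschitz and let $U$ be a regular state. Then*

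$$\theta\mapsto\tau_\theta:=\omega_\theta\,(\chi t_\theta)\circ T$$

*is a $C^\infty$ map from a neighborhood of $0\in\Theta$ to $L^2(\Gamma)^d$.*

*Proof.* Pull back (12) from $\partial\Omega_\theta$. As $c$ has zero trace, this gives

$$S^E_\theta\tau_\theta=-P^E_\theta\big[(F\circ T)\det DT\big]-P^\Phi_\theta\big[(\nabla c\circ T)\det DT\big]. \tag{16}$$

By (14), Lemma 1 and the embedding $H^1\subset L^6$, both brackets depend smoothly on $\theta$ in $L^{3/2}(\Omega)^d$. By Lemma 3, the right side of (16) is smooth with values in $H^1(\Gamma)^d$.

It remains to control the finite-dimensional kernel of $S=S_0^E$. Choose smooth fields $z_1,\dots,z_l$ whose moments $\int_\Gamma\langle\tau,z_i\rangle\,dS$ separate the elements of $\ker S$. Define

$$\mathcal S_\theta:L^2(\Gamma)^d\to H^1(\Gamma)^d\times\mathbb R^l,\qquad
\mathcal S_\theta\tau=\Big(S^E_\theta\tau,\ \Big(\int_\Gamma\langle\tau,z_i\rangle\,dS\Big)_i\Big).$$

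The moments of $\tau_\theta$ are smooth in $\theta$. To see this, insert $z_i\circ T^{-1}$ into (11) on $\Omega_\theta$, change variables, and use Lemma 1. Hence $y_\theta:=\mathcal S_\theta\tau_\theta$ is smooth.

The operator $\mathcal S_0$ is injective and has closed range in a Hilbert space, so it has a bounded left inverse $R$. For small $\theta$, the operator $R\mathcal S_\theta$ is invertible, and

$$\tau_\theta=(R\mathcal S_\theta)^{-1}Ry_\theta.$$

This is smooth by Lemma 3. ∎

### 4.2. Adjoint calculus on Lipschitz walls

The derivative of the volume term in (2) is $\int_\Omega e_V\,dx$, where

$$e_V=f\operatorname{div}V+\langle f_x,V\rangle+\langle f_u,\dot u\rangle+f_a:(D\dot u-Du\,DV)+f_p\dot p.$$

The next lemma eliminates the sensitivities $\dot U$ and $\dot\tau$.

**Lemma 5 (Adjoint identity).** *Let $\zeta\in C_c^\infty(\Omega)$ and $\psi\in C_c^\infty(B)^d$, and let $\Lambda$ be the adjoint state with data $(\zeta f_u,\zeta f_a,\zeta f_p,\psi)$. Then $D\lambda$ has an $L^2$ wall value near $\overline B$. For every $V\in\Theta$,*

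$$\begin{aligned}
\int_\Omega\zeta e_V\,dx+\int_\Gamma\langle\dot\tau,\psi\rangle\,dS
={}&-\int_\Omega f\langle\nabla\zeta,V\rangle\,dx-\int_{\Gamma_0}\langle D_\Gamma\psi\,V,t\rangle\,dS\\
&-\int_{\Gamma_0}h\big[\mu\langle\partial_n\lambda,b\rangle+p\operatorname{div}_\Gamma\psi+\rho\langle G,\psi\rangle\big]\,dS.
\end{aligned} \tag{17}$$

*Proof.* Outside $\operatorname{supp}\zeta$ we have $\operatorname{div}\lambda=0$ and

$$-\mu\Delta\lambda+\nabla q=\rho(D\lambda\,u-Du^T\lambda)\in L^{3/2}.$$

Multiply $(\lambda-\psi,q)$ by a cutoff that equals one near $\overline B\cap\Gamma$ and vanishes near $\operatorname{supp}\zeta$ and $\Gamma\setminus\Gamma_0$. Lemma 4 then gives $L^2$ wall values of $D\lambda$ and $q$ near $\overline B$, with

$$D\lambda=D_\Gamma\psi+(\partial_n\lambda)n^T. \tag{18}$$

Since $\Lambda-(\psi,0)\in X$, the state equation and (11) imply

$$\int_\Gamma\langle\tau_\theta,\psi\rangle\,dS=\mathcal F(\theta,U_\theta)[\Lambda].$$

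Differentiate this identity and add $\int\zeta e_V$. The terms containing $\dot U\in X$ cancel by (5). The left side of (17) therefore equals

$$\int_\Omega\operatorname{tr}(\Pi\,DV)+\langle M_x,V\rangle-f\langle\nabla\zeta,V\rangle\,dx, \tag{19}$$

where

$$\begin{aligned}
M&=\zeta f+\mathcal L(U,\Lambda),\qquad M_x=f\nabla\zeta+\zeta f_x-\rho DG^T\lambda,\\
\Pi&=MI-(\mu D\lambda-qI+\rho\lambda u^T+\zeta f_a)^TDu-(\mu Du-pI)^TD\lambda.
\end{aligned}$$

We claim that the first two terms in (19) form a divergence. The state is smooth in the interior of $\Omega$. Take $Y\in C_c^\infty(\Omega)^d$ and put $W=(w,r)=DU\,Y$. If $\Lambda$ is replaced by an arbitrary smooth pair, the chain rule and $\int\operatorname{div}(MY)=0$ give

$$\int_\Omega\operatorname{tr}(\Pi\,DY)+\langle M_x,Y\rangle\,dx
=-\mathcal A(W,\Lambda)-\int_\Omega\zeta\big(\langle f_u,w\rangle+f_a:Dw+f_pr\big)\,dx.$$

Here we dropped the term $-\int\mathcal L(U,D\Lambda\,Y)$, which vanishes by the state equation. Both sides are continuous in $\Lambda\in\mathcal W$, so the identity also holds for the adjoint state. For that state the right side is zero by (5).

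Thus $\sum_i\partial_i\Pi_{ik}=(M_x)_k$ in distributions. For Lipschitz $V$ it follows that

$$\operatorname{div}(\Pi V)=\operatorname{tr}(\Pi\,DV)+\langle M_x,V\rangle\in L^1(\Omega).$$

The products $\lambda_iu_k$ belong to $W^{1,3/2}(\Omega)$ and have zero trace on $\Gamma_0$. Hence $\Pi V$ has an $L^1$ wall value, and Lemma 2 applies. On the wall, (15) and (18) give

$$M=\langle t,\partial_n\lambda\rangle-p\operatorname{div}_\Gamma\psi-\rho\langle G,\psi\rangle,$$

$$\langle\Pi V,n\rangle=hM-h\mu\langle\partial_n\lambda,b\rangle-\langle t,D_\Gamma\psi\,V+h\partial_n\lambda\rangle.$$

Substitution into (19) proves (17). ∎

**Theorem 4 (Shape derivative on a Lipschitz wall).** *Let $\Omega$ be Lipschitz, let $U$ be a regular state, and let $f,g$ be $C^1$ functions satisfying (4), with $g=0$ for $x\notin B$. Condition (1) is not assumed. Then $J$ is continuously Fréchet differentiable near $0\in\Theta$.*

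*Choose any $\psi_j\in C_c^\infty(B)^d$ converging in $L^2(\Gamma)^d$ to the field $\phi$ of (6). Let $(\lambda_j,q_j)$ be the adjoint state with data $(\zeta_jf_u,\zeta_jf_a,\zeta_jf_p,\psi_j)$. Then*

$$\begin{aligned}
dJ[V]={}&\int_{\Gamma_0}h\big(f-\rho\langle G,\phi\rangle\big)+\langle g_x,V\rangle+\big(g-\langle\phi,t\rangle\big)\operatorname{div}_\Gamma V\,dS\\
&-\int_{\Gamma_0}\big\langle D_\Gamma V\,(g_n+p\phi-\gamma b),n\big\rangle\,dS\\
&-\lim_{j\to\infty}\int_{\Gamma_0}h\big(\mu\langle\partial_n\lambda_j,b\rangle+p\operatorname{div}_\Gamma\psi_j\big)+\langle D_\Gamma\psi_j\,V,t\rangle\,dS.
\end{aligned} \tag{20}$$

*All integrals converge absolutely, and the limit is uniform for $\|V\|\le1$. The value $dJ[V]$ depends only on the normal component $h$.*

*Proof.* By Theorem 3 and (15), the pullbacks of $b$ and $p$ depend smoothly on $\theta$ in $L^2(\Gamma\cap B)$. The functions $T$, $n_\theta$ and $\omega_\theta$ depend smoothly on $\theta$ in $L^\infty$. By (4), the superposition operators of $g,g_x,g_n$ are continuous into $L^1$, and those of $g_b,g_p$ are continuous into $L^2$. The surface term is therefore $C^1$. The same argument, with Lemma 1, applies to the volume term.

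Differentiating the pulled-back relations (15) gives

$$\dot t=\dot\tau-t\operatorname{div}_\Gamma V,\qquad
\dot p=-\langle\dot t,n\rangle-\mu\langle b,\dot n\rangle,\qquad
\mu\dot b=\dot t+\dot p\,n+p\,\dot n.$$

Since $\dot n$ is tangential,

$$\langle g_b,\dot b\rangle+g_p\dot p=\langle\phi,\dot t\rangle+\langle p\phi-\gamma b,\dot n\rangle.$$

Therefore

$$\begin{aligned}
dJ[V]={}&\int_\Omega e_V\,dx+\int_\Gamma\langle\dot\tau,\phi\rangle\,dS\\
&+\int_{\Gamma_0}\langle g_x,V\rangle+(g-\langle\phi,t\rangle)\operatorname{div}_\Gamma V+\langle g_n+p\phi-\gamma b,\dot n\rangle\,dS.
\end{aligned} \tag{21}$$

The field $\phi$ is square integrable and vanishes outside $B$, so a sequence $\psi_j$ exists. Lemma 1 and Theorem 3 give

$$\|\dot U\|_{\mathcal W}+\|\dot\tau\|_{L^2(\Gamma)}\le C\|V\|.$$

Replacing $e_V$ by $\zeta_je_V$ and $\phi$ by $\psi_j$ in the first line of (21) thus causes an error of at most

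$$C\|V\|\Big(\|\phi-\psi_j\|_{L^2(\Gamma)}+\|(1-\zeta_j)(f,f_x)\|_{L^1(\Omega)}+\|(1-\zeta_j)(f_u,f_a,f_p)\|_{L^2(\Omega)}\Big).$$

The bracket tends to zero. Now apply Lemma 5. By Lemma 2,

$$-\int_\Omega f\langle\nabla\zeta_j,V\rangle\,dx\to\int_{\Gamma_0}hf\,dS.$$

This convergence is uniform for $\|V\|\le1$, by (8) and the compactness of that ball in the supremum norm. Together with (7), this proves (20) and the uniformity of the limit.

Finally, suppose that $h=0$ almost everywhere, and let $\Psi_s$ be the flow of $V$. Then $1_\Omega$ is a stationary weak solution of the transport equation with velocity $V$. Bounded solutions are unique for Lipschitz velocities, so $\Psi_s(\Omega)=\Omega$ for small $s$.

The fields $\theta_s=\Psi_s-\mathrm{id}$ satisfy $\|\theta_s\|=O(|s|)$, and $U\circ\Psi_s\to U$ in $\mathcal W$. The uniqueness in Lemma 1 gives $J(\theta_s)=J(0)$, and hence $dJ[\theta_s/s]\to0$.

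On the other hand, $\theta_s/s\to V$ uniformly with bounded Lipschitz constants. The tangential Jacobians therefore converge weakly-* in $L^\infty(\Gamma)$. For fixed $j$, the expression in (20) has $L^1$ coefficients and is continuous under this convergence. So is its uniform limit $dJ$, and we conclude that $dJ[V]=0$. ∎

### 4.3. Smooth walls and objectives of any order

In this subsection, $\Gamma$ is $C^\infty$ near $\overline B$ and $V\in\Theta$ is smooth. Let $\delta$ be the signed distance to $\Gamma$, negative in $\Omega$. Extend the normal by $n=\nabla\delta$, and let $\kappa=\operatorname{div}_\Gamma n$. For an arbitrary $N\ge1$, consider

$$J=\int_\Omega f\big(x,(D^\alpha U)_{|\alpha|\le N}\big)\,dx+\int_{\Gamma_0}g\big(x,(D^\alpha U)_{|\alpha|\le N},(D^\alpha n)_{|\alpha|\le N}\big)\,dS. \tag{22}$$

The functions $f,g$ are smooth. For $x\notin B$ we require that $g=0$ and that $f$ have the form (2) and satisfy (4). Inside $B$ there is no growth condition. In particular, $g$ may depend on the curvatures and their derivatives.

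**Lemma 6 (Local shape derivative).** *Near $\overline B$, the pair $U_{sV}$ is smooth up to the wall, jointly in $x$ and small $s$. The pair $U'=(u',p')=\dot U-DU\,V$ belongs to $\mathcal W$ and satisfies*

$$\mathcal A(U',\cdot)=0\ \text{ on }X,\qquad u'=-hb\ \text{ on }\Gamma_0,\qquad u'=0\ \text{ on }\Gamma_+.$$

*Proof.* We use the regularity theorem for the Stokes system on a bounded smooth domain (Amrouche and Girault, 1994). For $i\ge0$ and $1<\beta<\infty$, a weak solution $(v,r)$ with zero boundary values, force $F\in W^{i,\beta}$ and divergence $c\in W^{i+1,\beta}$ lies in $W^{i+2,\beta}\times W^{i+1,\beta}$. In these spaces, the map $(v,r)\mapsto(F,c,\int r)$ is an isomorphism onto the subspace $\int c=0$.

Localize the state to a smooth subdomain as in (14), and pull back by $T=\mathrm{id}+sV$. The resulting Stokes operators are left invertible and smooth in $s$. As in Theorem 3, smooth dependence of their data implies smooth dependence of the solution.

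Starting from Lemma 1, we obtain smooth dependence locally in $W^{2,3/2}\times W^{1,3/2}$. The convection term is then smooth in $L^2$, which gives $H^2\times H^1$. For $i\ge1$, smoothness in $H^{i+1}\times H^i$ makes the convection term smooth in $H^i$, so we gain another derivative. Induction with nested cutoffs proves the first assertion.

Now differentiate the classical equations and the no-slip condition near $\overline B$. For test functions vanishing near $\overline B$, differentiate the weak equation. A partition of unity gives the remaining assertions. ∎

**Lemma 7 (Reduction to velocity and stress).** *Let $W=(w,r)$ be a smooth solution of the homogeneous linearized equations near the wall, and put $t_W=\mu\partial_nw-rn$. On the wall, every derivative $D^\alpha W$ is a tangential differential operator applied to $(w,t_W)$. The coefficients are smooth and independent of $W$.*

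*Proof.* On each level surface of $\delta$, the continuity equation reads $\langle\partial_nw,n\rangle=-\operatorname{div}_\Gamma w$. Together with $\Delta=\partial_n^2+\kappa\partial_n+\Delta_\Gamma$ and the momentum equation, this yields

$$\begin{aligned}
r&=-\langle t_W,n\rangle-\mu\operatorname{div}_\Gamma w,\\
\partial_nw&=(t_W+rn)/\mu,\\
\partial_nt_W&=\nabla_\Gamma r-\mu\Delta_\Gamma w-\mu\kappa\partial_nw+\rho(Dw\,u+Du\,w).
\end{aligned} \tag{23}$$

After successive substitution, all right sides are tangential operators applied to $(w,t_W)$. The commutator of $\partial_n$ with a tangential operator is tangential. The class of such expressions is therefore closed under normal and tangential differentiation, and it contains $w$ and $r$. ∎

The linearization of (22) with respect to the state is

$$\ell(W)=\int_\Omega\sum_\alpha\langle f_{D^\alpha U},D^\alpha W\rangle\,dx+\int_{\Gamma_0}\sum_\alpha\langle g_{D^\alpha U},D^\alpha W\rangle\,dS.$$

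In the volume, integrate by parts until no derivative remains on $W$, leaving only the term $f_a:Dw$ untouched. The coefficients involved are smooth and supported in $\overline B$. Apply Lemma 7 to all boundary terms, and integrate by parts along the wall. For solutions $W$ of the linearized equations that are smooth near $\overline B$, this finite calculation gives

$$\ell(W)=\int_\Omega\langle F_0,w\rangle+f_a:Dw+F_2r\,dx+\int_{\Gamma_0}\langle A,w\rangle+\langle\phi,t_W\rangle\,dS. \tag{24}$$

Here

$$F_0=\sum_{|\alpha|\ne1}(-D)^\alpha f_{D^\alpha u},\qquad F_2=\sum_\alpha(-D)^\alpha f_{D^\alpha p},$$

and $A,\phi$ are smooth fields on the wall, supported in $\overline B$. Remark 1 shows that this $\phi$ agrees with (6) for the objective (2).

Let $\tilde h$ be the extension of $h$ that is constant along normals. Its derivatives on the wall are tangential operators applied to $h$. Tangential integration by parts therefore gives a smooth function $Q$, independent of $h$, such that

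$$-\int_{\Gamma_0}\sum_\alpha\langle g_{D^\alpha n},D^\alpha\nabla\tilde h\rangle\,dS=\int_{\Gamma_0}Qh\,dS. \tag{25}$$

**Theorem 5 (Hadamard form for objectives of any order).** *Let $U$ be a regular state, let the wall be $C^\infty$ near $\overline B$, and let $J$ be as in (22). The adjoint state with data $(F_0,f_a,F_2,\phi)$ exists, is unique, and is smooth up to the wall near $\overline B$. For every smooth $V\in\Theta$,*

$$\frac{d}{ds}\Big|_{s=0}J(sV)=\int_{\Gamma_0}\langle V,n\rangle\,\mathcal G\,dS,$$

$$\mathcal G=f+\partial_n\hat g+\kappa g+Q-\langle A+f_an+\mu\partial_n\lambda,\partial_nu\rangle. \tag{26}$$

*Here $\hat g$ is the function of $x$ obtained by inserting $U$ and $n=\nabla\delta$ into $g$.*

*Proof.* Existence and uniqueness follow from (5), after extending $\phi$ smoothly. Smoothness follows from the local regularity used in Lemma 6.

Let $\delta_s$ be the signed distance to $\partial\Omega_{sV}$. Differentiating $\delta_s(x+sV(x))=0$ on the wall gives $\delta'=-h$ there. Differentiating $|\nabla\delta_s|^2=1$ gives $\partial_n\delta'=0$. Hence $\delta'=-\tilde h$ and $n'=-\nabla\tilde h$.

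Lemma 6 justifies the classical transport formulas for volume and surface integrals (Sokolowski and Zolésio, 1992). On the fixed set $\Omega\setminus B$, differentiation is justified by (4) and Lemma 1. Using (25), we obtain

$$\frac{d}{ds}\Big|_{s=0}J(sV)=\int_{\Gamma_0}h\,(f+\partial_n\hat g+\kappa g+Q)\,dS+\ell(U').$$

Both $(1-\chi)\Lambda$ and $(1-\chi)U'$ belong to $X$, and $\chi$ can be supported where all fields are smooth. Green's formula for the linearized equation and for the adjoint equation therefore gives

$$\mathcal A(U',\Lambda)=\int_{\Gamma_0}\langle t_{U'},\phi\rangle\,dS,$$

$$\mathcal A(U',\Lambda)+\int_\Omega\langle F_0,u'\rangle+f_a:Du'+F_2p'\,dx=\int_{\Gamma_0}\langle\mu\partial_n\lambda-qn+f_an,u'\rangle\,dS.$$

Combining these identities with (24), we find

$$\ell(U')=\int_{\Gamma_0}\langle A+\mu\partial_n\lambda-qn+f_an,u'\rangle\,dS.$$

Now $u'=-hb$ and $\langle b,n\rangle=0$ give (26). ∎

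## 5. Application

### 5.1. Smooth walls

**Remark 1 (First order objectives).** For the integrand in (2), the first two lines of (23) give

$$\langle g_b,\partial_nw\rangle+g_pr=\langle\phi,t_W\rangle-\gamma\operatorname{div}_\Gamma w,$$

with $\phi$ as in (6). Hence $A=\nabla_\Gamma\gamma-\kappa\gamma n$. Since $Du\,n'=0$ on the wall, we also have $Q=\operatorname{div}_\Gamma g_n-\kappa\langle g_n,n\rangle$. The adjoint wall condition is $\lambda=(g_b-\gamma n)/\mu$, and

$$\begin{aligned}
\mathcal G={}&f+\langle g_x,n\rangle+\langle g_b,\partial_n^2u\rangle+g_p\partial_np+\kappa g+\operatorname{div}_\Gamma g_n-\kappa\langle g_n,n\rangle\\
&-\langle\mu\partial_n\lambda+f_an+\nabla_\Gamma\gamma,\ b\rangle.
\end{aligned}$$

For $\gamma=0$ and $g_x=0$, this is the gradient of Schmidt and Schulz (2010, Theorem 4), in which the two terms containing $g_u$ cancel. Their adjoint pressure corresponds to $-q-\rho\langle u,\lambda\rangle$. System (5) differs from their printed adjoint system in two places: the volume source in the momentum equation has the opposite sign, and the outflow condition contains $f_an$.

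In the following examples, $f=0$ and $B\cap\Gamma=\Sigma$ is the whole surface of an obstacle. The integrands are cut off away from $\Sigma$.

**Remark 2 (Pressure gradient).** Let $\Sigma$ be smooth and $g=\frac12|\nabla_\Gamma p|^2$. Then $\ell(W)=-\int_\Sigma r\,\Delta_\Gamma p\,dS$, and (23) gives the adjoint wall condition $\lambda=(\Delta_\Gamma p)n$. The gradient is

$$\mathcal G=\partial_n\hat g+\kappa g-\operatorname{div}_\Gamma(\partial_np\,\nabla_\Gamma p)-\mu\langle\partial_n\lambda-\nabla_\Gamma\Delta_\Gamma p,\ b\rangle.$$

### 5.2. Walls with corners

**Remark 3 (Pressure matching and wall shear).** Let $\Sigma$ be Lipschitz and

$$g=\tfrac12(p-p_d)^2+\tfrac c2|b|^2,$$

with a smooth target $p_d$ and a constant $c$. Here $\gamma=\mu(p-p_d)$, so (1) fails wherever the target is missed. Theorem 4 applies with

$$\phi=\frac c\mu\,b-(p-p_d)n.$$

The pulled-back integrand is a quadratic polynomial in $\tau_\theta$ whose coefficients depend smoothly on $\theta$ in $L^\infty$. By Theorem 3, $J$ has Fréchet derivatives of every order near a regular state. This includes profiles with a trailing edge of positive angle.

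**Remark 4 (Fluid forces).** For $g=\langle t,e\rangle$ with a constant vector $e$, we have $\gamma=0$, $\phi=e$ and $g_n=-pe$. The sequence $\psi_j$ can be chosen independent of $j$, and (20) reduces to

$$dJ[V]=-\int_\Sigma\langle V,n\rangle\big(\rho\langle G,e\rangle+\mu\langle\partial_n\lambda,\partial_nu\rangle\big)\,dS,\qquad\lambda=e\ \text{ on }\Sigma.$$

Up to sign conventions, this is the formula of Boisgérault and Zolésio (2000). It holds on Lipschitz obstacles with an integrable density.

**Remark 5 (The quadratic growth bound).** In a plane sector of opening $\vartheta\in(\pi,2\pi)$, the Stokes system has a nontrivial no-slip solution that is homogeneous of degree $\alpha\in(1/2,\pi/\vartheta)$; see Dauge (1989). Its wall stress is a nonzero multiple of $|x|^{\alpha-1}$. For any $\beta>2$, this stress fails to lie in $L^\beta$ near the tip once $\vartheta$ is close to $2\pi$. The exponent two in Lemma 4, which dictates the bound on $g$ in (4), therefore cannot be raised for the class of all Lipschitz walls.

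## 6. Summary

Near a regular steady state, and away from inflow and outflow, the stress on a Lipschitz wall depends smoothly in $L^2$ on Lipschitz deformations. This yields the derivative (20) for $C^1$ objectives with quadratic growth bounds. On smooth walls, smooth objectives of any order have the pointwise gradient (26), which requires a single adjoint solve. In both cases the adjoint wall velocity is the coefficient of the stress variation, and no relation between $g_b$ and $g_p$ is needed.

On a general Lipschitz wall, the derivative is obtained as a limit, and we do not claim that the shape gradient is a function. States with a singular linearization are not covered.
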